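\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newcommand{\x}{\mathbf{x}}  \newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}  \newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}  \newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}} \newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}} \newcommand{\tB}{\widetilde{B}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\title{A short convergence proof for Broyden Class-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Broyden Class-type method applies the Broyden formula to a surrogate
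$\tB_k$ of the Hessian approximation $B_k$. Cipolla, Di Fiore and Zellini
proved that, under three inequalities relating $\tB_k$ to $B_k$, these
methods converge on convex functions for every Broyden parameter
$\phi\in[0,1)$. We give a short, self-contained proof of their theorem. The
effect of one update on $\tr B-\ln\det B$ is bounded in terms of two vectors
$\bu$, $\w$ and the number $\|\bu\|^2-\phi\|\bu-\w\|^2$. If the gradients
stayed away from zero, $\bu$ would diverge while $\w$ remained bounded, and
the positive function $\tr B-\ln\det B$ would eventually lose a unit at each
step. The same argument covers the Secant and the Non Secant methods, and it
needs the three inequalities only up to constants.
\end{abstract}

\section{Introduction}

To lower the time and memory that $BFGS$ spends in minimizing a function
$f:\mathbb{R}^n\to\mathbb{R}$, one can replace the Hessian approximation
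$B_k$ by a structured matrix $\tB_k$ before each update. In \cite{DFLZ} this
matrix is the projection of $B_k$ onto a fixed matrix algebra, and in
\cite{CDTZ} the algebra changes with $k$. Cipolla, Di Fiore and Zellini
\cite{CDZ} carried the scheme over to the Broyden class. Their main theorem
\cite[Theorem~1]{CDZ} concerns a convex $f$, bounded below and with bounded
Hessian, a Wolfe line search and any parameter $\phi\in[0,1)$. It gives
$\liminf_k\|\nabla f(\x_k)\|=0$ whenever
\begin{equation}\label{I}\tag{I}
\tr\tB_k\le\tr B_k,\qquad \det\tB_k\ge\det B_k
\end{equation}
and, for the steps $\s_k=\x_{k+1}-\x_k$,
\begin{equation}\label{II}\tag{II}
\frac{\|B_k\s_k\|^2}{(\s_k^TB_k\s_k)^2}\le
\frac{\|\tB_k\s_k\|^2}{(\s_k^T\tB_k\s_k)^2}.
\end{equation}

The proof in \cite{CDZ}, the only one we know in this generality, follows
Powell \cite{P} and Byrd, Nocedal and Yuan \cite{BNY}. It expands the trace
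of the update into five terms and controls two of them by separate chains of
estimates. It then sums the trace recursion, multiplies the determinant
recursion, uses the arithmetic--geometric mean inequality twice, and compares
the growth of the resulting products in an appendix.

For ordinary Quasi-Newton methods, where $\tB_k=B_k$, Byrd and Nocedal
\cite{BN} showed how to merge the two recursions by means of the function
\begin{equation}\label{psi}
\Psi(B):=\tr B-\ln\det B
\end{equation}
and the inequality $\ln t\le t-1$. We borrow both devices from them. Byrd,
Liu and Nocedal \cite{BLN} applied $\Psi$ to the Broyden class on uniformly
convex functions. The argument closest to ours is that of Ding, Jin, Yang and
Zhou \cite[Lemma~2.3]{DJYZ}, who point out that for $BFGS$ ($\phi=0$) the
one-step inequality for $\Psi$ needs no uniform convexity. The case $\phi=0$
of our Lemma~\ref{lem} is that known inequality.

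The contribution of this note is to make the whole range $\phi\in[0,1)$ as
easy as the case $\phi=0$. We normalize the update so that its negative term
and its $\phi$-term share one scalar factor $r$, which is also the number
that governs the determinant. The inequality $\ln t\le t-1$ then eliminates
$r$ \emph{before} anything else is estimated. The $\phi$-term is never
expanded, and it costs one triangle inequality. No bounds on cross terms,
angles or step lengths are needed, and no products over the iterations appear.

The proof is in Section~\ref{sec:conv}; it yields Theorems~1 and~2 of
\cite{CDZ} together and uses no result of that paper. The remaining sections
are complements. Section~\ref{sec:self} weakens \eqref{I} and \eqref{II}, and
Section~\ref{sec:house} verifies briefly that the Householder construction of
\cite{CDZ} satisfies them.

\section{Notation and preliminaries}

We keep the notation of \cite{CDZ}. Thus $n\ge2$, ``pd'' means real symmetric
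positive definite, $\|\cdot\|$ is the Euclidean or the spectral norm,
$\g_k=\nabla f(\x_k)$, and $G$ is the Hessian of $f$. If $B$ is pd with
eigenvalues $\mu_i$, then $\Psi(B)=\sum_i(\mu_i-\ln\mu_i)>0$.

\subsection{Broyden Class-type methods}

For $A$ pd, $\y^T\s>0$ and $\phi\ge0$, the Broyden formula is
\begin{equation}\label{update}
\Phi(A,\s,\y,\phi):=A-\frac{A\s\s^TA}{\s^TA\s}+\frac{\y\y^T}{\y^T\s}
+\phi\,(\s^TA\s)\,\bv\bv^T,\qquad
\bv:=\frac{\y}{\y^T\s}-\frac{A\s}{\s^TA\s}.
\end{equation}
It defines a Secant ($\mathcal{S}$) and a Non Secant ($\mathcal{NS}$) method.

\begin{algo}\label{alg}
Take $\x_0$, pd matrices $B_0$, $\tB_0$, and $\bd_0=-B_0^{-1}\g_0$. For
$k=0,1,\dots$, as long as $\g_k\ne0$:
\begin{enumerate}
\item set $\s_k=\lambda_k\bd_k$, $\x_{k+1}=\x_k+\s_k$ and
$\y_k=\g_{k+1}-\g_k$, with $\lambda_k>0$ satisfying the Wolfe conditions;
\item set $B_{k+1}=\Phi(\tB_k,\s_k,\y_k,\phi)$ and choose a pd matrix
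$\tB_{k+1}$;
\item set $\bd_{k+1}=-B_{k+1}^{-1}\g_{k+1}$ in the $\mathcal{S}$ version, or
$\bd_{k+1}=-\tB_{k+1}^{-1}\g_{k+1}$ in the $\mathcal{NS}$ version.
\end{enumerate}
\end{algo}

In the $\mathcal{S}$ version the choice of $\tB_k$ may wait until $\s_k$ is
known. A direction generated by a pd matrix has $\g_k^T\s_k<0$, so the Wolfe
conditions, with constants $0<\alpha<1/2$ and $\alpha<\beta<1$, read
\begin{equation}\label{wolfe}
f(\x_k)-f(\x_{k+1})\ge\alpha\,|\g_k^T\s_k|,\qquad
\y_k^T\s_k\ge(1-\beta)\,|\g_k^T\s_k|.
\end{equation}
In particular $\y_k^T\s_k>0$, and $B_{k+1}$ is again pd (see
Lemma~\ref{lem}).

\subsection{Assumptions on the objective function}

\begin{assumption}\label{ass}
The set $D=\{\x:f(\x)\le f(\x_0)\}$ is convex. On $D$, the function $f$ is of
class $C^2$, convex and bounded below, and $\|G(\x)\|\le M$ for a constant
$M$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass} is used only through two classical consequences
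\cite{P}:
\begin{equation}\label{facts}
\g_k^T\s_k\to0,\qquad \|\y_k\|^2\le M\,\y_k^T\s_k .
\end{equation}
The first follows from \eqref{wolfe}, because $f(\x_k)$ decreases to a finite
limit. For the second, the segment from $\x_k$ to $\x_{k+1}$ lies in $D$, so
the symmetric matrix $\overline G=\int_0^1G(\x_k+\tau\s_k)\,d\tau$ has its
eigenvalues in $[0,M]$. Since $\y_k=\overline G\s_k$, we get
$\|\y_k\|^2=\s_k^T\overline G^2\s_k\le M\s_k^T\overline G\s_k=M\y_k^T\s_k$.
\end{remark}

\section{Convergence of the Secant and Non Secant methods}\label{sec:conv}

\begin{theorem}[{\cite[Theorems 1 and 2]{CDZ}}]\label{main}
Let $f$ satisfy Assumption~\ref{ass}, let $\phi\in[0,1)$, and run
Algorithm~\ref{alg} from any $\x_0$ and any pd $B_0$. Suppose that \eqref{I}
holds for all $k$ and, in the $\mathcal{S}$ version only, that \eqref{II}
does too. Then either the algorithm stops with $\g_k=0$, or
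\[
\liminf_{k\to\infty}\|\g_k\|=0 .
\]
\end{theorem}

The proof rests on the following inequality for a single update.

\begin{lemma}\label{lem}
Let $A$ be pd, $\y^T\s>0$ and $\phi\ge0$. Put
\[
\bu:=\frac{\sqrt{\y^T\s}}{\s^TA\s}\,A\s,\qquad
\w:=\frac{\y}{\sqrt{\y^T\s}},\qquad
\kappa:=\|\bu\|^2-\phi\,\|\bu-\w\|^2 .
\]
Then $A_+:=\Phi(A,\s,\y,\phi)$ is pd and, if $\kappa>0$,
\begin{equation}\label{key}
\Psi(A_+)\le\Psi(A)+\|\w\|^2-1-\ln\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Let $r:=\s^TA\s/\y^T\s>0$. Since $\bv=(\w-\bu)/\sqrt{\y^T\s}$, formula
\eqref{update} becomes
\begin{equation}\label{normal}
A_+=\big[A-r\,\bu\bu^T+\w\w^T\big]+r\phi\,(\bu-\w)(\bu-\w)^T .
\end{equation}
The bracket is the $BFGS$ update, which is pd with determinant $(\det A)/r$.
To check this classical fact we use the product form (cf.\ \cite{BGG}). Let
$J:=I+(r^{-1/2}\w-\bu)\s^T/\sqrt{\y^T\s}$. From
$\s^T\bu=\s^T\w=\sqrt{\y^T\s}$ we get $\det J=r^{-1/2}$,
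$J\bu=r^{-1/2}\w$ and $(A-r\bu\bu^T)\s=0$. Hence
$JAJ^T=(A-r\bu\bu^T)+r(J\bu)(J\bu)^T$, which is the bracket.

The last term of \eqref{normal} is positive semidefinite. So $A_+$ is pd, and
\[
\det A_+\ge(\det A)/r,\qquad \tr A_+=\tr A+\|\w\|^2-r\kappa .
\]
Therefore $\Psi(A_+)-\Psi(A)\le\|\w\|^2-r\kappa+\ln r$, and \eqref{key}
follows from $\ln(r\kappa)\le r\kappa-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If the conclusion fails, the sequence is infinite and
$\gamma:=\inf_k\|\g_k\|>0$. Let $\bu_k,\w_k,\kappa_k$ be the quantities of
Lemma~\ref{lem} for $(\tB_k,\s_k,\y_k)$. For $k\ge1$,
\begin{equation}\label{ubig}
\|\bu_k\|^2=\y_k^T\s_k\,\frac{\|\tB_k\s_k\|^2}{(\s_k^T\tB_k\s_k)^2}
\ \ge\ \y_k^T\s_k\,\frac{\|\g_k\|^2}{(\g_k^T\s_k)^2}
\ \ge\ \frac{(1-\beta)\gamma^2}{|\g_k^T\s_k|}.
\end{equation}
In the $\mathcal{S}$ version the first inequality is \eqref{II}, because
$B_k\s_k=-\lambda_k\g_k$. In the $\mathcal{NS}$ version it is an equality,
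because $\tB_k\s_k=-\lambda_k\g_k$. The second inequality comes from
\eqref{wolfe}.

By \eqref{facts}, then, $\|\bu_k\|\to\infty$ while $\|\w_k\|^2\le M$. As
$\phi<1$,
\begin{equation}\label{kbig}
\kappa_k\ge\|\bu_k\|^2-\phi\big(\|\bu_k\|+\sqrt M\big)^2\longrightarrow+\infty .
\end{equation}
Condition \eqref{I} gives $\Psi(\tB_k)\le\Psi(B_k)$. Hence, by
Lemma~\ref{lem}, for all large $k$
\begin{equation}\label{drop}
\Psi(B_{k+1})\le\Psi(B_k)+M-1-\ln\kappa_k\le\Psi(B_k)-1 .
\end{equation}
This is impossible, since $\Psi>0$.
\end{proof}

\section{Self correction under weaker conditions}\label{sec:self}

The term $\ln\kappa_k$ in \eqref{drop} measures how strongly the update
corrects a matrix that produces poor steps. It tends to infinity, so it also
absorbs any bounded loss incurred in passing from $B_k$ to $\tB_k$.

\begin{corollary}\label{cor}
Fix $C\ge0$, $c\in(0,1]$ and $\bar\phi\in[0,1)$. Theorem~\ref{main} remains
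true if \eqref{I} is replaced by $\Psi(\tB_k)\le\Psi(B_k)+C$, the left side of
\eqref{II} is multiplied by $c$, and step $k$ uses any parameter
$\phi_k\in[0,\bar\phi]$.
\end{corollary}

\begin{proof}
Multiply the two lower bounds in \eqref{ubig} by $c$, write $\bar\phi$ for
$\phi$ in \eqref{kbig}, and write $M+C$ for $M$ in \eqref{drop}.
\end{proof}

For example, a matrix satisfying \eqref{I} and \eqref{II} may be multiplied by
any $\sigma_k\in[\sigma,1]$, with $\sigma>0$ fixed. This leaves \eqref{II}
unchanged and raises $\Psi$ by at most $-n\ln\sigma$. Such scalings do not
need the determinant safeguard used in \cite[Remark~7]{CDZ}.

\begin{remark}
The hypothesis $\phi<1$ enters only in \eqref{kbig}. For $\phi=1$, the DFP
update, we have $\kappa=2\bu^T\w-\|\w\|^2$, and the term $\|\bu\|^2$ is lost.
The theorem itself fails there, even with $\tB_k=B_k$. Indeed,
\cite[Theorem~1]{LWWYZ} provides a uniformly convex $C^2$ function with
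bounded Hessian on which DFP with Wolfe steps has $\|\g_k\|\to1$.
\end{remark}

\section{How to meet the conditions with Householder transforms}
\label{sec:house}

Let $U=[\q_1|\cdots|\q_n]$ be orthogonal and let $\cL=\sd U$ be the algebra of
the matrices it diagonalizes. The Frobenius projection of a symmetric matrix
$A$ onto $\cL$ is
\[
\cL_A=\sum_{i=1}^n(\q_i^TA\q_i)\,\q_i\q_i^T .
\]
The choice of $U$ below is that of \cite{CDZ} (see also \cite{CDZ2}). We only
shorten its verification, by dispensing with the Arnoldi process.

\begin{theorem}[{\cite[Theorem 3]{CDZ}}]\label{krylov}
Let $A$ be symmetric, $\s\in\mathbb{R}^n$ and $1\le m\le n$. There are
orthonormal vectors $\q_1,\dots,\q_m$ such that, if they occur up to sign among
the columns of an orthogonal matrix $U$ and $\cL=\sd U$, then
$p(\cL_A)\s=p(A)\s$ for all polynomials $p$ of degree less than $m$. One such
$U$ is a product of at most $m$ Householder matrices.
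\end{theorem}

\begin{proof}
Let $\mathcal K$ be an $m$-dimensional subspace containing
$\s,A\s,\dots,A^{m-1}\s$, and let $P$ be the orthogonal projector onto it.
Take an orthonormal eigenbasis $\q_1,\dots,\q_m$ of the symmetric operator
$PA|_{\mathcal K}$. Then $\cL_A\q_i=(\q_i^TA\q_i)\q_i=PA\q_i$ for $i\le m$, so
$\cL_A=PA$ on $\mathcal K$. In particular $\cL_A(A^j\s)=A^{j+1}\s$ for
$0\le j\le m-2$, which proves the first claim. For the second, take $U$ from
the Householder QR factorization of $[\q_1|\cdots|\q_m]$. The $m\times m$
triangular factor is orthogonal, hence diagonal with entries $\pm1$, so the
first $m$ columns of $U$ are $\pm\q_1,\dots,\pm\q_m$.
\end{proof}

Now take $m=2$, $A=B_k$, $\s=\s_k$ and $\tB_k=\cL_{B_k}$. Then
$\tB_k\s_k=B_k\s_k$, so \eqref{II} holds with equality. The eigenvalues of
$\tB_k$ are the diagonal entries of the pd matrix $U^TB_kU$. They are
positive, their sum is $\tr B_k$, and their product is at least $\det B_k$ by
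Hadamard's inequality \cite[Theorem~7.8.1]{HJ}. Thus $\tB_k$ is pd,
\eqref{I} holds, and Theorem~\ref{main} applies.

\section{Conclusions and future work}

Each hypothesis of Theorem~\ref{main} has one task in the proof. Convexity and
the Hessian bound keep $\w_k$ bounded. The line search, the lower bound on $f$
and \eqref{II} make $\bu_k$ diverge if the gradients stay away from zero. The
inequality $\phi<1$ transfers this divergence to $\kappa_k$, and \eqref{I}
prevents the surrogate from undoing the decrease of $\Psi$.

Like the original, the result is qualitative. Rates for $\phi>0$, comparable
to those of \cite{DJYZ} for $BFGS$, would also require control of the steps
with $\kappa_k\le0$, to which \eqref{key} does not apply.

\end{document}
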